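\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newcommand{\X}{\mathcal X}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\En}{\mathcal E}

\begin{document}

\title{Admissible Prediction Requires Recurrence:\\
A Dependency Network Perspective}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{eaton92} attached a Markov chain to every statistical model and
improper prior, and showed that its recurrence is sufficient for
admissibility in a wide class of decision problems. Exact results in the
opposite direction have relied on identities special to families such as
the normal and the Poisson. This paper proves that recurrence is
necessary, in every dominated i.i.d.\ model, for a formal Bayes
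predictive density of finite risk to be admissible under
Kullback--Leibler loss. Recurrence is also sufficient against competitors
with bounded density ratio, and this qualification cannot be dropped. The
proof regards a predictor as a dependency network and extends the
FC-limit inequality of \citet{ta26} from stationary distributions to
excessive measures. The same method gives a distribution-free Stein
phenomenon. Every translation-equivariant density estimator in dimension
three or more, and every location-scale equivariant one in any dimension,
is strictly improved by a single estimator at all true densities for
which its risk is finite.
\end{abstract}

\noindent\textbf{Keywords:} Admissibility, Predictive density, Improper
prior, Recurrence, Stein phenomenon, Pseudo-Gibbs sampling, Full
conditional divergence

\section{Introduction}
This paper aims to determine whether admissibility forces recurrence in a
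general statistical model, and to construct a better procedure when
recurrence fails.

Bayes rules for proper priors are admissible under weak conditions, but
rules for improper priors need not be. \citet{brown71} showed that, for
estimating a normal mean, the dividing line is the recurrence of a
diffusion. This explains why the sample mean becomes inadmissible in
dimension three. \citet{johnstone84} found a counterpart for a Poisson
mean, and \citet{brown79} argued heuristically that the underlying
differential inequalities govern admissibility much more widely.

\citet{eaton92} obtained one half of a general theory. Given any model
and prior, draw data from the current parameter and then draw a new
parameter from the posterior. If this chain is recurrent, formal Bayes
rules are almost admissible for a large class of losses. The theorem says
nothing when the chain is transient. The obstacle to a converse is that
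one must exhibit a procedure that is at least as good at every parameter
value, and a general model offers no integration-by-parts formula with
which to compare risks.

The same obstacle appears in density prediction under Kullback--Leibler
(KL) loss. \citet{komaki01} proved that the best equivariant predictor
for a normal location family is inadmissible in dimension $d\ge3$, and
the subsequent theory \citep{glx06,bgx08} rests on the heat equation. For
general smooth models, \citet{komaki06} related improvement to
superharmonic functions, but only asymptotically in the sample size.

Our tool comes from graphical models. \citet{ta26} studied dependency
networks \citep{heckerman00}, whose conditional distributions need not be
compatible. They proved that the stationary distribution of the
associated sampler has full conditionals that are, on average over the
nodes, at least as close to $p$ as the original ones. The feature we
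exploit is that this holds for \emph{every} distribution $p$ at once,
which is the form of statement that domination requires.

Our contributions are as follows.
\begin{enumerate}
\item We represent a predictor as a dependency network and show that
every excessive density of its sampler yields a predictor whose risk is
nowhere larger (Section~\ref{sec:fc}).
\item We prove that a formal Bayes predictor of finite risk is
inadmissible whenever Eaton's chain is not recurrent. No smoothness,
moment or invariance assumption is made. We also show in what sense the
condition is sufficient (Section~\ref{sec:rec}).
\item We prove the Stein phenomenon for all equivariant density
estimators, with a dominating estimator that does not depend on the true
density (Section~\ref{sec:eq}).
\end{enumerate}

Section~\ref{sec:net} sets up the problem, and
Sections~\ref{sec:fc}--\ref{sec:eq} state the results.
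Section~\ref{sec:related} compares them with earlier work, and
Section~\ref{sec:conclusion} summarizes. All proofs appear in the
Appendix.

\section{Predictors as Dependency Networks}\label{sec:net}
We first fix notation. Observations lie in a standard Borel space $\X$
with a $\sigma$-finite reference measure. Densities and the abbreviation
``a.e.'' refer to this measure and its powers unless another is named.
The number of training samples is $N\ge1$, and $n=N+1$. For
$x=\{x_i\}_{i=0}^{n-1}\in\X^n$, the tuple with $x_i$ removed is $x_{-i}$.
For a function $\mu\ge0$ on $\X^n$ we write
$\mu(x_{-i})=\int\mu(x)\,dx_i$. A function is \emph{symmetric} if it is
invariant under permutations of its arguments. For a probability density
$f$ on $\X$ we put $f^n(x)=\prod_if(x_i)$. Expectation under $p$ is
written $\langle\cdot\rangle_p$. All functions are measurable.

\subsection{Predictor}
A \emph{predictor}, or density estimator, assigns to each training sample
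$x_{-0}$ a probability density $\theta(x_0\mid x_{-0})$. Its \emph{risk}
at a true density $f$ is
\begin{equation}\label{eq:risk}
R(f,\theta)=\left\langle\log\frac{f(X_0)}{\theta(X_0\mid X_{-0})}
\right\rangle_{f^n}\in[0,\infty].
\end{equation}
A predictor is \emph{inadmissible} in a model if another predictor has no
larger risk at every density of the model and smaller risk at some
density. Averaging over the orderings of the training sample does not
increase the risk, by convexity. We therefore assume that the predictor
to be improved is symmetric in the training sample.

Such a predictor defines a dependency network with $n$ nodes. Node $i$
carries the variable $X_i$ and the conditional distribution
$\theta_i(x)=\theta(x_i\mid x_{-i})$.

\subsection{Pseudo-Gibbs Sampling}
Algorithm~\ref{alg} is pseudo-Gibbs sampling with random scan for this
network. It repeatedly discards one observation and replaces it by a
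prediction from the others.

\begin{algorithm}[ht]
\caption{Pseudo-Gibbs sampling for a predictor $\theta$}\label{alg}
\begin{algorithmic}[1]
\STATE Draw $X\in\X^n$ from an initial distribution
\LOOP
\STATE Choose $i$ uniformly from $\{0,\dots,n-1\}$
\STATE Replace $X_i$ by a draw from $\theta(\,\cdot\mid X_{-i})$
\ENDLOOP
\end{algorithmic}
\end{algorithm}

Its transition kernel $K$ acts on densities by
\begin{equation}\label{eq:K}
(\mu K)(x)=\frac1n\sum_i\mu(x_{-i})\,\theta_i(x).
\end{equation}
On an infinite space the sample may drift away, and no stationary
distribution need exist. The following principle, made precise in the
next section, guides the paper.

\begin{quote}
\textbf{Hypothesis.}\quad A predictor can be improved if its
pseudo-Gibbs sampler is transient, or if its conditional distributions
are incompatible.
\end{quote}

\section{The FC-Limit without a Stationary Distribution}\label{sec:fc}
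Let $E(\theta_i)$ be the set of distributions whose $i$-th full
conditional is $\theta_i$. The full conditional divergence $FC(p\|q)$ is
the average over $i$ of the conditional KL-divergences between the $i$-th
full conditionals of $p$ and $q$. For a finite ergodic network with
stationary distribution $\pi$, \citet{ta26} proved that, for every $p$,
\begin{equation}\label{eq:TA}
FC(p\|\pi)\le\frac1n\sum_iKL(p\|E(\theta_i)).
\end{equation}
They call the right-hand side the FC-limit. For $p=f^n$, the FC-limit
equals $R(f,\theta)$, and the left-hand side is the risk of the predictor
$\pi(x_0\mid x_{-0})$. Thus Eq.~\eqref{eq:TA} is a domination theorem.

Their argument needs neither exact stationarity nor finite total mass.
Call a symmetric function $\mu\ge0$ \emph{excessive} if it is finite
a.e.\ and $\mu K\le\mu$ a.e. Define its predictor and its \emph{slack} by
\[
\theta^\mu(x_0\mid x_{-0})=
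\begin{cases}
\mu(x)/\mu(x_{-0})&0<\mu(x_{-0})<\infty,\\
\theta(x_0\mid x_{-0})&\text{otherwise},
\end{cases}
\qquad
s(x)=\begin{cases}
1-(\mu K)(x)/\mu(x)&\mu(x)>0,\\
0&\mu(x)=0.
\end{cases}
\]

\begin{theorem}\label{thm:fc}
Let $\mu$ be excessive. For every density $f$ with $R(f,\theta)<\infty$,
\[
R(f,\theta^\mu)\le R(f,\theta)-\langle s\rangle_{f^n}.
\]
Moreover, $R(f,\theta^\mu)<R(f,\theta)$ unless $\theta^\mu=\theta$ holds
$f^n$-a.e.
\end{theorem}
\begin{proof}Given in the Appendix.\end{proof}

Transience supplies an excessive density. Let $\rho$ be a strictly
positive symmetric probability density on $\X^n$, and consider the
\emph{Green density}
\begin{equation}\label{eq:green}
\mu=\sum_{t\ge0}\rho K^t.
\end{equation}
If $\mu$ is finite a.e., then $\mu K=\mu-\rho$, so the slack $\rho/\mu$
is positive a.e. In that case $\theta^\mu$ is strictly better than
$\theta$ at every $f$ with $R(f,\theta)<\infty$. The recurrent case
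completes the justification of the hypothesis.

\begin{theorem}\label{thm:class}
Let $\theta$ be strictly positive. At least one of the following holds.
\begin{enumerate}
\item The sampler is recurrent, and $\theta=\theta^\pi$ a.e.\ for an
invariant symmetric density $\pi$, possibly of infinite mass.
\item Some predictor has risk at most $R(f,\theta)$ for every $f$, and
smaller risk for every strictly positive $f$ with $R(f,\theta)<\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}Given in the Appendix.\end{proof}

\paragraph{A closed form.}
Let $N=1$, $\X=\R^d$ with $d\ge3$, and $\theta(y\mid x)=k(y-x)$ for a
spherically symmetric density $k$. This includes the flat-prior predictor
of every spherically symmetric location family. The function
$h(x)=(1+|x|^2)^{-(d-2)/2}$ has negative Laplacian, so $k*h<h$. For
$\mu(x_0,x_1)=k(x_0-x_1)\{h(x_0)+h(x_1)\}$, Eq.~\eqref{eq:K} gives
\[
\mu K=\tfrac12k(x_0-x_1)\{h(x_0)+h(x_1)+k*h(x_0)+k*h(x_1)\},
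\]
which is smaller than $\mu$ wherever $\mu>0$. By Theorem~\ref{thm:fc},
\[
\theta^\mu(y\mid x)=k(y-x)\,\frac{h(x)+h(y)}{h(x)+k*h(x)}
\]
is strictly better than $\theta$ at every $f$ with $R(f,\theta)<\infty$,
whether or not $f$ is spherically symmetric.

\section{Admissibility and Recurrence}\label{sec:rec}
Let $\{f_\xi\}_{\xi\in\Xi}$ be a jointly measurable family of densities,
and let $\nu$ be a nonzero $\sigma$-finite prior on $\Xi$. Put
$m(x)=\int f_\xi^n(x)\,\nu(d\xi)$. We also write $m$ for the measure with
this density. The \emph{formal Bayes predictor} is
\[
\theta_\nu(x_0\mid x_{-0})=\frac{m(x)}{m(x_{-0})},
\]
with any symmetric choice where the denominator is $0$ or $\infty$.
Throughout this section we make two assumptions.
\begin{description}
\item[Proper posterior:] $m(x_{-0})<\infty$ a.e.
\item[Finite risk:] $R(f_\xi,\theta_\nu)<\infty$ for $\nu$-a.e.\ $\xi$.
\end{description}
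Let $M(d\xi,dx)=\nu(d\xi)f^n_\xi(x)\,dx$, and let $\|\cdot\|$ be the norm
of $L^2(M)$. The marginals of $\xi$, $X$ and $X_{-i}$ under $M$ are
$\sigma$-finite. Conditional expectations given these variables are
therefore defined by the usual Bayes formulas, and they are orthogonal
projections in $L^2(M)$.

\subsection{Two Markov Chains}
\emph{Eaton's chain} moves from $\xi$ to $\xi'$ by drawing $N$
observations from $f_\xi$ and then drawing $\xi'$ from their posterior.
It is reversible with respect to $\nu$. Its operator and Dirichlet form
are
\[
Tu=\E\bigl[\,\E[u\mid X_{-0}]\bigm|\xi\,\bigr],\qquad
\En_T(u)=\int u\,(u-Tu)\,d\nu=\|u-\E[u\mid X_{-0}]\|^2 .
\]
The sampler of $\theta_\nu$ is reversible with respect to $m$, and
\[
KF=\frac1n\sum_i\E[F\mid X_{-i}],\qquad
\En_K(F)=\frac1n\sum_i\|F-\E[F\mid X_{-i}]\|^2 .
\]

A Markov operator $P$ that is reversible with respect to a
$\sigma$-finite measure $\omega$ is \emph{recurrent} if
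$\sum_tP^t\rho=\infty$ holds $\omega$-a.e.\ for every strictly positive
$\rho\in L^1(\omega)$. This is the notion that Eaton calls local
recurrence; it does not require irreducibility. We use the following
standard criterion \citep[Section~1.6, applied to the semigroup
$e^{t(P-I)}$]{fot11}. The operator $P$ is recurrent if and only if there
are $u_j\in L^2(\omega)$ with
\begin{equation}\label{eq:crit}
0\le u_j\le1,\qquad u_j\to1\quad\omega\text{-a.e.},\qquad
\En_P(u_j)\to0.
\end{equation}

Eaton's chain redraws the whole sample, whereas $K$ redraws one
observation. Because the observations are independent given $\xi$, the
two chains can be compared.

\begin{theorem}\label{thm:compare}
Eaton's chain is recurrent if and only if the pseudo-Gibbs sampler of
$\theta_\nu$ is recurrent.
\end{theorem}
\begin{proof}Given in the Appendix.\end{proof}

\subsection{Necessity and Sufficiency}
Theorems~\ref{thm:fc} and~\ref{thm:compare} combine to give our main
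result.

\begin{theorem}\label{thm:main}
Suppose that Eaton's chain is not recurrent. Then there is a predictor
$\theta'$ with $\frac12\theta_\nu\le\theta'\le2\theta_\nu$ such that
\begin{enumerate}
\item $R(f,\theta')\le R(f,\theta_\nu)$ for every density $f$, inside or
outside the model;
\item $R(f_\xi,\theta')<R(f_\xi,\theta_\nu)$ for all $\xi$ in a set of
positive $\nu$-measure.
\end{enumerate}
In particular, $\theta_\nu$ is inadmissible.
\end{theorem}
\begin{proof}Given in the Appendix.\end{proof}

The formal Bayes predictor of several future observations is then
inadmissible as well, provided its risk is finite. Indeed, that risk is a
sum of one-step risks, and we may replace the first factor by $\theta'$.

The reverse implication follows the method of \citet{blyth51} and
\citet{eaton92}, with a side condition because the loss is unbounded. For
$g>0$ put
\[
\En_T(g,\log g)=\frac12\iint\{g(\xi)-g(\xi')\}
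\{\log g(\xi)-\log g(\xi')\}\,T(\xi,d\xi')\,\nu(d\xi).
\]

\begin{theorem}\label{thm:suff}
Let $\theta'$ satisfy $R(f_\xi,\theta')\le R(f_\xi,\theta_\nu)$ for
$\nu$-a.e.\ $\xi$. Assume one of the following conditions.
\begin{enumerate}
\item Eaton's chain is recurrent, and $\theta'\le C\theta_\nu$ for some
constant $C$.
\item There are $g_j\in L^1(\nu)$ with $0<g_j\le1$, $g_j\to1$ pointwise,
and $\En_T(g_j,\log g_j)\to0$.
\end{enumerate}
Then $\theta'=\theta_\nu$ holds $m$-a.e., and hence the two risks agree
for $\nu$-a.e.\ $\xi$.
\end{theorem}
\begin{proof}Given in the Appendix.\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:suff} give recurrence an exact
statistical meaning. \emph{Eaton's chain is recurrent if and only if no
predictor with bounded ratio to $\theta_\nu$ is at least as good
everywhere in the model and better on a set of positive prior measure.}

\subsection{Limits of the Equivalence}
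The first part of the next theorem shows that the bounded-ratio
qualification is needed for sufficiency. The second shows that necessity
depends on the loss: it fails for the estimation of bounded functions,
which is the best-known case of Eaton's theorem.

\begin{theorem}\label{thm:limits}
\leavevmode
\begin{enumerate}
\item There is a countable model with a prior, satisfying both standing
assumptions, for which Eaton's chain is recurrent and $\theta_\nu$ is
strictly dominated at every parameter.
\item Consider one observation from a symmetric $\alpha$-stable location
family on $\R$, with $\frac12<\alpha<1$ and the flat prior. Eaton's chain
is transient, but the posterior mean of every bounded function of $\xi$
is admissible under squared error.
\end{enumerate}
\end{theorem}
\begin{proof}Given in the Appendix.\end{proof}

\section{Equivariant Predictors}\label{sec:eq}
We now take $\X=\R^d$ with Lebesgue measure and assume no model. Let
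$\Gamma$ be a group of affine maps. A predictor is
\emph{$\Gamma$-equivariant} if $Y\sim\theta(\,\cdot\mid x_{-0})$ implies
$\gamma Y\sim\theta(\,\cdot\mid\gamma x_{-0})$, for every
$\gamma\in\Gamma$ and every training sample of distinct points. The
sampler of such a predictor need not be reversible or irreducible.
Nevertheless, it contains an embedded random walk on $\Gamma$.

\begin{theorem}\label{thm:stein}
Let $\theta$ be $\Gamma$-equivariant, where either
\begin{enumerate}
\item $\Gamma$ is the translation group, $d\ge3$ and $N\ge1$; or
\item $\Gamma=\{x\mapsto ax+b:a>0,\ b\in\R^d\}$, $d\ge1$ and $N\ge2$.
\end{enumerate}
Then the Green density $\mu$ in Eq.~\eqref{eq:green} is finite a.e.
Consequently, for every density $f$ with $R(f,\theta)<\infty$,
\[
R(f,\theta^\mu)\le R(f,\theta)-\langle\rho/\mu\rangle_{f^n}
<R(f,\theta).
\]
\end{theorem}
\begin{proof}Given in the Appendix.\end{proof}

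The second case covers the Student $t$ predictor, the best equivariant
predictor of any location-scale family, and kernel density estimators
with an equivariant bandwidth rule. It applies already on the real line.
The next theorem shows that the dimension in the first case is optimal.

\begin{theorem}\label{thm:location}
Let $f$ be any density on $\R^d$, let $f_\xi=f(\,\cdot-\xi)$, and let
$\nu$ be Lebesgue measure. Suppose that $\theta_\nu$ has finite risk.
\begin{enumerate}
\item If $d\ge3$, then $\theta_\nu$ is strictly dominated at every $\xi$.
\item If $d\le2$ and $\int|x|^df(x)\,dx<\infty$, then $\theta_\nu$ is
admissible among all predictors.
\end{enumerate}
\end{theorem}
\begin{proof}Given in the Appendix.\end{proof}

Some tail condition is needed in the second part. For one observation
from a bivariate Cauchy location family, Eaton's chain is a planar Cauchy
random walk. It is transient, so Theorem~\ref{thm:main} applies.

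\section{Related Work}\label{sec:related}
Dependency networks and pseudo-Gibbs sampling are due to
\citet{heckerman00}. Equation~\eqref{eq:TA} is due to \citet{ta26}, and
the proof of Theorem~\ref{thm:fc} adapts their combination of the
stationarity equation with the concavity of the logarithm. They consider
finite ergodic networks and do not discuss admissibility. \citet{lsz26}
bound the invariant distributions of perturbed Gibbs samplers under
mixing assumptions. Our applications concern samplers that have no
stationary distribution.

The link between admissibility and recurrence originates with
\citet{brown71}; \citet{eaton04} surveys the general theory.
\citet{johnson91} studies admissibility of improper posteriors under
losses that score the posterior itself. \citet{hr99} showed that Eaton's
chain and a companion chain that redraws the entire sample are recurrent
together. Theorem~\ref{thm:compare} is an analogue for single-site
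updates, which are the updates that correspond to predictive risk. To our
knowledge, Theorem~\ref{thm:main} is the first finite-sample converse to
Eaton's criterion that holds in every dominated i.i.d.\ model.

For KL prediction, \citet{lb04} proved minimaxity of best equivariant
predictors in location and scale families. Exact improvements are known
for normal means \citep{komaki01,glx06}, for Poisson means
\citep{komaki04}, and for normal models with unknown variance
\citep{kato09,bm14}. The last of these papers already finds
inadmissibility below dimension three. \citet{bgx08} give sufficient
conditions for admissibility and a complete class theorem in the normal
model. On finite sample spaces, \citet{komaki11} shows that predictors
are dominated by limits of Bayes predictors.

Beyond these families, \citet{brown66} established the dimension-three
threshold for point estimation of a location under regularity and moment
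conditions. Recentering a predictor leads to a problem of that type, an
approach used by \citet{kms15} for integrated squared error.
Theorem~\ref{thm:stein} needs no such conditions, and its improvement
persists when the model is wrong.

\section{Conclusion}\label{sec:conclusion}
A predictor trained on $N$ observations is a dependency network on $N+1$
nodes, and its KL risk is the FC-limit of that network. Every excessive
density $\mu$ of its sampler satisfies
\[
R(f,\theta^\mu)\le R(f,\theta)\quad\text{for all }f,
\]
and transience makes the inequality strict wherever the risk is finite.
From this we have derived the necessity of Eaton's recurrence condition
and a Stein phenomenon for all equivariant density estimators.

The improvement may be small, and the improved predictor is generally
given by a series rather than a closed form. We do not claim that it is
itself admissible.

\appendix
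\section*{Appendix}

\subsection*{Proof of Theorem~\ref{thm:fc}}
By Eq.~\eqref{eq:K}, $\mu(x_{-i})\theta_i(x)\le n\mu(x)<\infty$ a.e.
Since $\theta_i$ integrates to one in $x_i$, it follows that
$\mu(x_{-i})<\infty$ a.e. By Fubini's theorem, $\mu(x_{-i})>0$ for
a.e.\ $x$ with $\mu(x)>0$. Finite risk and symmetry imply that
$\theta_i>0$ holds $f^n$-a.e.\ for all $i$. We discard the exceptional
sets and put $r_i=\theta_i/\theta^\mu_i$.

If $\mu(x)>0$, then $r_i=\mu(x_{-i})\theta_i(x)/\mu(x)$. If $\mu(x)=0$,
then $(\mu K)(x)=0$, so $\mu(x_{-i})=0$ and $r_i=1$ for every $i$. In
both cases
\[
\frac1n\sum_ir_i(x)=1-s(x).
\]
Hence $0<r_0\le n$, and by symmetry
$\langle r_0\rangle_{f^n}=1-\langle s\rangle_{f^n}$.

The negative part of the integrand in Eq.~\eqref{eq:risk} is always
integrable, and $r_0\le n$ gives
$R(f,\theta^\mu)\le R(f,\theta)+\log n$. Both integrands are therefore
integrable, and
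\[
R(f,\theta)-R(f,\theta^\mu)=\langle-\log r_0\rangle_{f^n}
=\langle s\rangle_{f^n}+\langle r_0-1-\log r_0\rangle_{f^n}.
\]
The last integrand is non-negative and vanishes only where $r_0=1$.\qed

\subsection*{Proof of Theorem~\ref{thm:class}}
Updating the nodes in the order $0,\dots,n-1$ shows that, for any
predictor,
\begin{equation}\label{eq:kappa}
K^n(x,dy)\ge\kappa(x,y)\,dy,\qquad
\kappa(x,y)=n^{-n}\prod_i\theta(y_i\mid y_{<i},x_{>i}),\qquad
\int\kappa(x,y)\,dy=n^{-n}.
\end{equation}
Here $\kappa>0$, so the chain is irreducible with respect to the
reference measure. That measure is a maximal irreducibility measure,
because $K$ maps densities to densities.

By \citet[Chapters~8 and~10]{mt09}, there are two possibilities. In the
first, the space is a countable union of sets to each of which the
expected number of visits is bounded over all starting points. Then the
Green density is finite a.e., and Theorem~\ref{thm:fc} gives alternative
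2.

In the second, the chain is recurrent and has a $\sigma$-finite invariant
measure equivalent to the reference measure. Since $K$ commutes with
permutations, averaging over them gives a symmetric invariant density
$\pi$. If $\theta^\pi=\theta$ a.e., alternative 1 holds. Otherwise,
Theorem~\ref{thm:fc} gives alternative 2.\qed

\subsection*{Proof of Theorem~\ref{thm:compare}}
By symmetry, $\En_T(u)=\|u-\E[u\mid X_{-i}]\|^2$ for every $i$.

Given $u\in L^2(\nu)$, put $F=\E[u\mid X]$. Then $F-\E[F\mid X_{-i}]$ is
the conditional expectation of $u-\E[u\mid X_{-i}]$ given $X$. Therefore
\[
\En_K(F)\le\En_T(u).
\]

Conversely, given $F\in L^2(m)$, put $u=\E[F\mid\xi]$ and
$F_i=\E[F\mid X_{-i}]$. The Efron--Stein inequality
\citep{es81,steele86} states that, for independent coordinates, the
variance of $F$ is at most $\sum_i\langle(F-F_i)^2\rangle$ whenever each
$F_i$ is a function of $X_{-i}$. Applying it under $f^n_\xi$ and
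integrating against $\nu$ gives
\[
\|F-u\|^2\le\sum_i\|F-F_i\|^2=n\,\En_K(F).
\]
Choose $i$ with $\|F-F_i\|^2\le\En_K(F)$. Since $\E[u\mid X_{-i}]$ is the
function of $X_{-i}$ closest to $u$,
\[
\En_T(u)^{1/2}\le\|u-F_i\|\le(\sqrt n+1)\,\En_K(F)^{1/2}.
\]

Both maps $u\mapsto F$ and $F\mapsto u$ preserve square integrability and
the bounds $0$ and $1$. By dominated convergence, they also preserve
almost everywhere convergence to $1$ of such functions. A sequence
satisfying Eq.~\eqref{eq:crit} for either chain thus yields one for the
other.\qed

\subsection*{Proof of Theorem~\ref{thm:main}}
By Theorem~\ref{thm:compare}, $K$ is not recurrent. Hence there is a
strictly positive $\rho\in L^1(m)$ for which
\[
G=\sum_{t\ge0}K^t\rho
\]
is finite on a set of positive $m$-measure. Replacing $\rho$ by its
minimum over permutations, we may assume that $\rho$, and hence $G$, is
symmetric. Let $D=\{G<\infty,\ m>0\}$.

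Put $\varphi(v)=1+v/(1+v)$, with $\varphi(\infty)=2$, and let
$H=\varphi(G)$. Then $1\le H\le2$. On $D$ we have $KG=G-\rho<G$. Since
$\varphi$ is concave and strictly increasing,
\[
KH\le\varphi(KG)<H\quad\text{on }D.
\]
Where $G=\infty$ we have $KH\le2=H$.

Let $\mu=Hm$. Then $\mu(x_{-i})=\E[H\mid x_{-i}]\,m(x_{-i})$, so
Eq.~\eqref{eq:K} gives $\mu K=(KH)\,m$ a.e. Thus $\mu$ is excessive, and
its slack is positive a.e.\ on $D$. Take $\theta'=\theta_\nu^\mu$. Where
$0<m(x_{-0})<\infty$,
\[
\theta'(x_0\mid x_{-0})
=\theta_\nu(x_0\mid x_{-0})\,\frac{H(x)}{\E[H\mid x_{-0}]},
\]
and elsewhere $\theta'=\theta_\nu$. This proves the bounds on $\theta'$.
Theorem~\ref{thm:fc} gives the first assertion. It also gives strict
inequality for every $\xi$ with finite risk and $f^n_\xi(D)>0$. These
$\xi$ have positive $\nu$-measure, because
$\int f^n_\xi(D)\,\nu(d\xi)=m(D)>0$.\qed

\subsection*{Proof of Theorem~\ref{thm:suff}}
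By convexity of the risk, we may replace $\theta'$ by
$(\theta'+\theta_\nu)/2$. Put $r=\theta'/\theta_\nu$ and $\ell=\log r$,
which are defined $m$-a.e. Then
\begin{equation}\label{eq:ell}
\ell\ge-\log2,\qquad\E[r\mid X_{-0}]\le1,\qquad\E[\ell\mid\xi]\ge0.
\end{equation}
The last inequality holds because $\E[\ell\mid\xi]$ is the difference of
the two finite risks.

\emph{Condition 1.} Here $|\ell|\le B$ for some constant $B$. For
$\ell\ge-\log2$ we have $e^\ell-1-\ell\ge\ell^2/4$, so
$\E[\ell\mid X_{-0}]\le-\frac14\E[\ell^2\mid X_{-0}]$. Take $u_j$ as in
Eq.~\eqref{eq:crit}, and put $\bar u_j=\E[u_j\mid X_{-0}]$. Expanding
$u_j=\bar u_j+(u_j-\bar u_j)$ and using the Cauchy--Schwarz inequality,
\[
0\le\int u_j^2\,\ell\,dM
\le-\tfrac14\|\bar u_j\ell\|^2
+2\|\bar u_j\ell\|\,\En_T(u_j)^{1/2}+B\,\En_T(u_j).
\]
Hence $\|\bar u_j\ell\|\to0$. Since $\bar u_j\to1$, Fatou's lemma gives
$\ell=0$ $m$-a.e.

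\emph{Condition 2.} For $g=g_j$, put $\bar g=\E[g\mid X_{-0}]$ and
$q=\E[g\mid X]/\bar g$, so that $\E[q\mid X_{-0}]=1$. The inequality
$\log v\le2(\sqrt v-1)$ gives $q\ell\le q\log q+2(\sqrt{rq}-q)$. Together
with Eq.~\eqref{eq:ell}, this yields
\[
\E[q\ell\mid X_{-0}]\le\E[q\log q\mid X_{-0}]
-\E[(\sqrt r-\sqrt q)^2\mid X_{-0}].
\]
Jensen's inequality, applied to $v\log v$ and to $\log v$, gives
\[
\bar g\,\E[q\log q\mid X_{-0}]
\le\E[g\log g\mid X_{-0}]-\bar g\,\E[\log g\mid X_{-0}].
\]
The right-hand side is the posterior covariance of $g$ and $\log g$.
Writing it in terms of two independent posterior draws shows that its
integral is $\En_T(g,\log g)$. Since
$\int\bar gq\ell\,dM=\int g\ell\,dM\ge0$, we obtain
\[
\int\bar g\,(\sqrt r-\sqrt q)^2\,dM\le\En_T(g,\log g).
\]
As $j\to\infty$, both $\bar g$ and $q$ tend to $1$. Fatou's lemma gives
$r=1$ $m$-a.e.\qed

\subsection*{Proof of Theorem~\ref{thm:limits}}
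\emph{Part 1.} Let $N=1$ and $\Xi=\X=\{0,1,2,\dots\}$. Put
$\epsilon_0=\frac12$ and $\epsilon_{j+1}=\exp(-2/\epsilon_j)$, and define
\[
f_j(j)=1-\epsilon_j,\qquad f_j(j+1)=\epsilon_j,\qquad
\nu(j)=1/\epsilon_j.
\]
Each $f_j$ has finite support and positive prior mass, so the risks are
finite. After observing $j+1$, the posterior gives mass $\epsilon_{j+1}$
to $j$ and the rest to $j+1$. Eaton's chain therefore moves between
neighbors, with $\nu(j)T(j,j+1)=1-\epsilon_{j+1}\le1$. The function
$u(j)=\max(1-j/L,0)$ has $\En_T(u)\le1/L$ for each positive integer $L$,
so the chain is recurrent.

For $x\ge1$, let $\theta'(\,\cdot\mid x)$ be the equal mixture of
$\theta_\nu(\,\cdot\mid x)$ and the point mass at $x-1$. For $x=0$, let
it equal $\theta_\nu(\,\cdot\mid0)$. Then $\theta'\ge\theta_\nu/2$
everywhere. Under $f_j$, the training point is $j+1$ and the new point is
$j$ with probability at least $\epsilon_j/2$. On this event
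$\theta_\nu\le\epsilon_{j+1}$ and $\theta'\ge\frac12$. Hence
\[
R(f_j,\theta_\nu)-R(f_j,\theta')
\ge-\log2+\frac{\epsilon_j}2\log\frac1{\epsilon_{j+1}}=1-\log2>0.
\]

\emph{Part 2.} Eaton's chain is a symmetric stable random walk of index
$\alpha<1$, and is therefore transient. The posterior given $x$ is the
law of $x+Z$ with $Z\sim f$, where $f(z)\le C(1+|z|)^{-1-\alpha}$. Below,
constants $C$ do not depend on $L\ge1$ or $x$.

Let $g(x)=(1+|x|/L)^{-1-\alpha}$ and $b=(L+|x|)/2$. For $|z|\le b$ we
have $|g(x+z)-g(x)|\le Cg(x)|z|/b$. Splitting at $|z|=b$ gives
\[
\int|g(x+z)-g(x)|f(z)\,dz
\le Cg(x)b^{-\alpha}+Cb^{-1-\alpha}\int g
\le CL^{-\alpha}g(x).
\]
In particular, $\bar g=g*f$ is at least $g/2$ for large $L$.

Let $\psi$ be bounded, and let $\delta$ and $\delta_g$ be its posterior
means under the flat prior and under the prior $g$. Then
\[
\bar g(x)\{\delta_g(x)-\delta(x)\}
=\int\{\psi(x+z)-\delta(x)\}\{g(x+z)-g(x)\}f(z)\,dz.
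\]
Consequently,
$\int\bar g(\delta-\delta_g)^2\le CL^{-2\alpha}\int g\le CL^{1-2\alpha}$,
which tends to $0$ as $L\to\infty$. If $\delta'$ has risk no larger than
that of $\delta$, integrating the risks against $g$ gives
$\int\bar g(\delta'-\delta_g)^2\le\int\bar g(\delta-\delta_g)^2$. Thus
$\int\bar g(\delta'-\delta)^2\to0$. Since $\bar g\to1$, Fatou's lemma
gives $\delta'=\delta$ a.e., so the risks agree at every $\xi$.\qed

\subsection*{Proof of Theorem~\ref{thm:stein}}
We use the following classical fact. Let $\eta$ be a probability measure
on $\Gamma$ that is not carried by a proper closed subgroup. If $\Gamma$
is $\R^d$ with $d\ge3$ \citep{cf51}, or if $\Gamma$ is not unimodular
\citep{gkr77}, then the random walk with step law $\eta$ is transient;
that is, $U=\sum_{j\ge0}\eta^{*j}$ is finite on compact sets. The
location-scale group is not unimodular. Both of our groups are connected,
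so their proper closed subgroups have Haar measure zero. The fact
therefore applies to every absolutely continuous $\eta$. Its conclusion
is trivial if $\eta$ has total mass less than one.

The set $\Omega$ of $n$-tuples of distinct points has full measure and is
preserved by the sampler. Let $S\subset\Omega$ consist of the tuples with
mean zero and, in the second case, with $\sum_i|x_i|^2=1$. Each
$x\in\Omega$ is uniquely of the form $\gamma v$, with \emph{position}
$\gamma\in\Gamma$ and \emph{shape} $v\in S$. In these coordinates,
Lebesgue measure is equivalent to the product of Haar measure and surface
measure on $S$. By equivariance, $K$ commutes with $\Gamma$. We apply the
small-set and splitting constructions of general Markov chain theory
\citep[Chapter~5]{mt09} to the shape.

\emph{Step 1: minorization.} We claim that every $S_0\subset S$ of
positive measure contains a set $S_1$ of positive measure such that
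\begin{equation}\label{eq:minor}
K^{2n}(v,\cdot)\ge\epsilon\,\beta(\cdot)\qquad(v\in S_1)
\end{equation}
for some $\epsilon\in(0,1)$ and some absolutely continuous probability
measure $\beta$ on $\Omega$.

With $\kappa$ as in Eq.~\eqref{eq:kappa} and $c>0$, put
\[
A=\{(v,y)\in S_0\times\Omega:\kappa(v,y)\ge c\},\qquad
A'=\{(y,z)\in\Omega\times\Omega:\kappa(y,z)\ge c\}.
\]
For small $c$, the triples $(v,y,z)$ with $(v,y)\in A$ and $(y,z)\in A'$
have positive measure. Choose one for which both pairs are Lebesgue
density points. In local coordinates there are then small cubes $V,Y,Z$
around $v,y,z$ such that $A$ fills at least $9/10$ of $V\times Y$ and
$A'$ fills at least $9/10$ of $Y\times Z$.

Let $S_1\subset V$ and $Z_1\subset Z$ be the sets of points whose
sections, in $A$ and $A'$ respectively, fill at least $3/4$ of $Y$. Both
have positive measure, and $S_1\subset S_0$. For $v\in S_1$ and
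$z\in Z_1$,
\[
\int\kappa(v,y)\kappa(y,z)\,dy\ge\tfrac12c^2\operatorname{vol}(Y).
\]
This proves the claim, with $\beta$ uniform on $Z_1$. By exhaustion,
countably many such sets $S_1$ cover $S$ up to a null set.

\emph{Step 2: an embedded random walk.} Fix $S_1$, and run the chain with
kernel $K^{2n}$ from any initial distribution. By equivariance and
Eq.~\eqref{eq:minor}, it can be realized as follows. At a state
$\gamma v$ with $v\in S_1$, toss a coin with success probability
$\epsilon$. On success, move to $\gamma W$, where $W\sim\beta$ is drawn
afresh. On failure, use the residual kernel, which also commutes with
$\Gamma$.

Let $\gamma_1,\gamma_2,\dots$ be the positions at successive successes.
After the $j$-th success, the process is the image under $\gamma_j$ of an
independent copy started from $\beta$. Hence $(\gamma_j)$ is a random
walk, killed if there is no further success. Its increments
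$\gamma_j^{-1}\gamma_{j+1}$ have the possibly defective law $\eta$ of the
position at the first success when the start is $\beta$. From that start,
the state has a density at every time, by Eq.~\eqref{eq:K}. Therefore
$\eta$ is absolutely continuous, and $U$ is finite on compact sets.

\emph{Step 3: counting visits.} Let $Q\subset\Gamma$ be compact. By the
strong Markov property at the first success with position in $Q$, the
expected number of such successes is at most $U(Q^{-1}Q)$. Each visit to
$QS_1$ is a success with probability $\epsilon$, so the expected number
of visits is at most $U(Q^{-1}Q)/\epsilon$. Applying this to the initial
densities $\rho K^t$ for $0\le t<2n$ gives
\[
\int_{QS_1}\mu(x)\,dx\le\frac{2n\,U(Q^{-1}Q)}{\epsilon}<\infty.
\]
Countably many sets $QS_1$ cover $\Omega$ up to a null set, so $\mu$ is
finite a.e. Theorem~\ref{thm:fc} with $s=\rho/\mu$ completes the
proof.\qed

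\subsection*{Proof of Theorem~\ref{thm:location}}
The function $m(x_{-0})$ is the density of the differences $x_i-x_1$ for
$2\le i\le N$, and equals one when $N=1$. It is therefore finite a.e. The
set where it is $0$ or $\infty$ is translation invariant and has
probability zero under every $\xi$. On that set we let $\theta_\nu$ be
the standard normal density centered at the sample mean, which does not
affect the risks in the model. Then $\theta_\nu$ is equivariant, and
Part 1 follows from Theorem~\ref{thm:stein}.

For Part 2, the same reasoning with $n$ observations shows that every
$f^n_\xi$ is carried by $\{m>0\}$. Predictors that agree $m$-a.e.\ thus
have equal risk at every $\xi$, and it suffices to verify condition 2 of
Theorem~\ref{thm:suff}.

Eaton's chain is a random walk with step $Z=(X_1-\xi)-(X_1-\xi')$. The
first term has density $f$. So does the second, because its posterior law
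is the conditional law of $X_1-\xi$ given the differences. Hence
$\langle|Z|^d\rangle<\infty$. Moreover,
$\En_T(g,\log g)=\frac12\langle\Delta(Z)\rangle$, where
\[
\Delta(z)=\int\{g(\xi+z)-g(\xi)\}\{\log g(\xi+z)-\log g(\xi)\}\,d\xi.
\]
For $0<a\le1$ and $L=\exp(1/a^2)$, take
\[
g(\xi)=\begin{cases}
1&|\xi|\le1,\\
|\xi|^{-a}&1\le|\xi|\le L,\\
L^{-a}(|\xi|/L)^{-3}&|\xi|\ge L.
\end{cases}
\]
Then $g$ is integrable, $|\nabla\log g|\le3/|\xi|$, and $g\to1$ pointwise
as $a\to0$. For $d\le2$, integration in polar coordinates gives
\[
J:=\int g\,|\nabla\log g|^2\le2\pi(a+3L^{-a})\to0.
\]
We split the integral $\Delta(z)$ into two regions.

Suppose first that $|\xi|$ and $|\xi+z|$ are both at least $2|z|$. On the
segment joining these points, the norm lies between $|\xi|/2$ and
$3|\xi|/2$, so $g$ varies by a factor of at most $27$. Using
$(v-w)(\log v-\log w)\le\max(v,w)(\log v-\log w)^2$, the integrand is at
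most
\[
27|z|^2\int_0^1\bigl(g|\nabla\log g|^2\bigr)(\xi+tz)\,dt.
\]
This region therefore contributes at most $27|z|^2J$. The integrand is
also at most $36|z|^2/|\xi|^2$, so for $d=1$ the contribution is at most
$36|z|$.

In the remaining region, $b=\min(|\xi|,|\xi+z|)<2|z|$, and the integrand
is at most $3\log(3|z|/b)$. This bound does not depend on $a$ and has
integral at most $C|z|^d$. The integrand itself tends to zero pointwise.

Thus $\Delta(z)\le C|z|^d$ uniformly in $a$, and $\Delta(z)\to0$ for each
$z$ as $a\to0$. Dominated convergence gives
$\En_T(g,\log g)\to0$.\qed

\end{document}
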